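# Greedy Leader Selection in Linear Multi-Agent Systems Beyond the 1 − 1/e Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a leader-follower system with noisy links, the total error is a supermodular function of the leader set. The standard guarantees for greedy leader selection are therefore a factor of about $1-1/e$ for a fixed number of leaders and a logarithmic factor for a prescribed error bound. We improve both, for the same algorithm, on every static, connected, undirected network with arbitrary positive link variances. Measured from the error of the best single leader, $k$ greedy leaders achieve at least a fraction $\gamma_k$ of the optimal error reduction, where $\gamma_k>1-1/e$ for $k\ge10$ and $\gamma_k\to0.6778\ldots$. This limit cannot be raised above $\sin^2 1=0.7080\ldots$. Furthermore, an error bound that can be met with $k$ leaders is met by at most $\lceil 2.593k\rceil$ greedy leaders, and this constant cannot be lowered below $\pi^2/4=2.467\ldots$. Both worst-case constants of the greedy algorithm are thus determined to within about five percent.**

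## I. Introduction

In formation control and sensor localization, a few leader agents know their states, and the remaining agents infer theirs from noisy relative measurements. The error variance of a follower is its effective resistance to the leader set $S$ [2]. The sum $R(S)$ of these variances leads to two design problems: minimizing $R(S)$ with $k$ leaders, and meeting a bound $R(S)\le\alpha$ with as few leaders as possible.

In [1], Clark and Poovendran proved that $R$ is supermodular (see also [5]–[7]). They applied the theory of [3], [4] to the greedy algorithm, obtaining a $1-1/e$ bound for the first problem and a logarithmic bound for the second. Let $S_t$ be the first $t$ greedy leaders, and let $R_k^*$ be the least error attainable with $k$ leaders. Since the error is infinite without a leader, the first iteration must be treated separately, and the argument of [3] gives

$$R(S_t)\le R_k^*+(1-1/k)^{t-1}(R_1^*-R_k^*).\tag{1}$$

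Later analyses of the greedy algorithm have the same form. In [8], the fraction $1-\frac{k}{k-1}\cdot\frac1e$ of the optimal reduction was obtained, together with a fast implementation. In [9], an exponentially decaying bound was proved for the reduction of graph Laplacians. In [6], the first problem was shown to be NP-hard, and the second was approximated within a factor logarithmic in the network size and the spread of the link variances. (A factor $e/(e-1)$ for the error itself is also stated in [6] as a consequence of [3], but [3] bounds only the reduction in error.)

Other approaches include convex relaxation [10] and exact algorithms for paths and rings [11]. In [13], the problem was reduced to column subset selection, for which additional columns bring the error within any factor greater than one of the optimum [12].

Supermodularity alone cannot improve the constant $1-1/e$, which is optimal for coverage functions unless P = NP [14]. Curvature bounds [15] do not help in the worst case, because two nodes joined by an almost noiseless link make the curvature almost one. In this paper, we show that the electrical structure of $R$ rules out the instances on which these general bounds are tight.

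Our contributions, all for static, connected, undirected networks, are as follows:

- We prove that $R(S_k)\le\gamma_kR_k^*+(1-\gamma_k)R_1^*$, where $\gamma_k>1-1/e$ for $k\ge10$ and $\gamma_k\to0.6778\ldots$ (Theorem 1). This improves Theorem 3(b) of [1] without using additional leaders.
- We prove that $R(S_t)\le R_k^*$ whenever $t\ge2.593k$ (Theorem 2). This replaces the logarithmic factor in Theorem 4 of [1] by a constant.
- For each $0<\beta<\pi^2/4$ and large $k$, we construct networks on which $\lfloor\beta k\rfloor$ greedy leaders achieve at most a fraction $\sin^2\sqrt\beta+o(1)$ of the reduction achieved by the best $k$ leaders (Theorem 3). The two constants above therefore cannot be improved past $\sin^21$ and $\pi^2/4$. We do not close the remaining gaps.

Section II gives the model and background. Section III analyzes a single greedy iteration, and Section IV derives the two guarantees. Section V presents the worst-case networks. Section VI concludes.

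TABLE I. NOTATION

| Notation | Definition |
|---|---|
| $K_S$ | Error covariance matrix for leader set $S$ |
| $R(S)$ | Total error, $\mathrm{Tr}\,K_S$ |
| $R_k^*$ | Least total error with $k$ leaders |
| $\Delta_S(v)$ | Gain $R(S)-R(S\cup\{v\})$ |
| $s_j,\ S_j,\ g_j$ | Greedy node, set and gain at iteration $j$ |
| $O$ | Optimal set of $k$ leaders |
| $\Psi(S)$ | Coupling among the nodes of $O\setminus S$ |

## II. Background and Preliminaries

This section defines the error metric, collects standard properties of the error covariance, and recalls the greedy algorithm.

### A. System model

Let $G=(V,E)$ be a connected undirected graph on $n$ nodes. Each link has a positive noise variance, whose inverse is its conductance. Let $L$ be the weighted Laplacian. For a nonempty leader set $S$, let $L_f$ be the principal submatrix of $L$ on $V\setminus S$. The error covariance of the followers is $L_f^{-1}$ [2].

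We write $K_S$ for the $V\times V$ matrix obtained by padding $L_f^{-1}$ with zeros, so that $R(S)=\mathrm{Tr}\,K_S$. Column $v$ of a matrix $K$ is denoted $K_{\cdot v}$. Inequalities between vectors are entrywise.

### B. Properties of the error covariance

*Lemma 1:* Let $K=K_S$, and let $P\subseteq V\setminus S$ be nonempty. Then:

(a) $0\le K_{uv}\le K_{vv}$ for all $u,v$.

(b) $K_{S\cup P}=K-K_{\cdot P}K_{PP}^{-1}K_{P\cdot}$.

(c) $K_{PP}^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums, and $K_{PP}^{-1}K_{Pv}\ge0$ for all $v$.

These facts are classical, and a short proof is given in the appendix. Taking $P=\{w\}$ gives

$$K_{uv}\ge\frac{K_{uw}K_{wv}}{K_{ww}},\qquad \Delta_S(w)=\frac{\sum_uK_{uw}^2}{K_{ww}}\qquad(w\notin S).\tag{2}$$

The second formula is the one used to compute gains in [8], [9]. For $w\in S$ the gain is zero.

### C. Supermodularity and the greedy algorithm

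We use the supermodularity theorem of [1] (see also [6]) in the following form: if $\emptyset\ne S\subseteq S'$, then $\Delta_S(v)\ge\Delta_{S'}(v)$ for every $v$.

The greedy algorithm of [1] starts from $S_0=\emptyset$. At iteration $j$, it chooses $s_j\notin S_{j-1}$ to minimize $R(S_{j-1}\cup\{s_j\})$, with ties broken arbitrarily, and sets $S_j=S_{j-1}\cup\{s_j\}$. For $t\ge n$ we put $S_t=V$.

Thus $R(S_1)=R_1^*$. For $2\le j\le n$, the gains $g_j=\Delta_{S_{j-1}}(s_j)$ are positive and nonincreasing, and $\Delta_{S_j}(v)\le g_j$ for every $v$.

## III. Analysis of a Greedy Iteration

In this section, the greedy choice is compared with a fixed set $O$ satisfying $|O|=k$ and $R(O)=R_k^*$.

In the worst case for (1), each greedy node is worthless once $O$ is present, yet it lowers the individual gains of the nodes of $O$ by no more in total than its own gain. In an electrical network, a greedy node that overlaps with many nodes of $O$ must lower their gains by more than this. It must also use up part of the conductance between them, and the supply of that conductance is limited.

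### A. Coupling among the optimal leaders

*Definition 1:* Let $K=K_S$ and $P=O\setminus S$. For distinct $o,o'\in P$, put $c_{oo'}=-(K_{PP}^{-1})_{oo'}$ and $\rho_{oo'}=K_{oo}+K_{o'o'}-2K_{oo'}$. The *coupling* is

$$\Psi(S)=\sum_{\{o,o'\}\subseteq P}c_{oo'}\rho_{oo'}.$$

Here $c_{oo'}\ge0$ is a conductance of the network reduced to $P$, and $\rho_{oo'}\ge0$ is an effective resistance. The next lemma is a form of Foster's theorem [16].

*Lemma 2:* $0\le\Psi(S)\le k-1$.

*Proof:* Assume $P\ne\emptyset$, and let $f=K_{PP}^{-1}\mathbf 1\ge0$. Expanding the trace of $K_{PP}^{-1}K_{PP}$ gives $|P|=\Psi(S)+\sum_of_oK_{oo}$. For any $o'\in P$, Lemma 1(a) gives $\sum_of_oK_{oo}\ge\sum_of_oK_{oo'}=1$. ■

### B. Inequalities for one iteration

Fix $2\le j\le n$, and write $S=S_{j-1}$, $S'=S_j$, $s=s_j$ and $g=g_j$. Define

$$\varepsilon=\frac{\Delta_{S\cup O}(s)}{g},\qquad d_o=\frac{\Delta_S(o)-\Delta_{S'}(o)}{g}\quad(o\in O),\qquad\lambda=\Psi(S)-\Psi(S').$$

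By supermodularity and the greedy rule, $\varepsilon$ and each $d_o$ lie in $[0,1]$. Further, define

$$x=1-\max_od_o,\qquad X=\min\Big\{\lambda,\ \sum_od_o-1+\varepsilon\Big\}.$$

*Lemma 3:* Let $0<a\le1$ and $b=1-\sqrt{1-a^2}$. Then:

(a) $X\ge0$. If $\varepsilon<x$, then $X\ge(1-\varepsilon)^2(x-\varepsilon)/(4x)$.

(b) If $x>0$, then $\displaystyle\varepsilon+aX+a^2\sum_o\frac{d_o}{1-d_o}\ge a$.

(c) If $x\ge b/a$, then $\displaystyle\varepsilon+a\lambda+b\sum_o\frac{d_o}{1-d_o}\ge a$.

This is the main technical step, and it is proved in the appendix.

The next two lemmas replace the unbounded terms $d_o/(1-d_o)$ by bounded ones. Let $o^*$ maximize $d_o$, and put $\delta=x-\varepsilon$. By the definition of $X$,

$$\sum_{o\ne o^*}d_o\ge X+\delta.\tag{3}$$

*Lemma 4:* For $0<a\le1$,

$$\varepsilon+aX+\sum_o\int_{1-d_o}^1\min\{1,a^2/z^2\}\,dz\ \ge\ a.\tag{4}$$

*Proof:* If $x\ge a$, this is Lemma 3(b). Suppose $x<a$. The integral for $o^*$ equals $2a-a^2-x$, and every other integral is at least $a^2d_o$. By (3), the left side of (4) minus $a$ is at least

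$$a(1+a)X+a(1-a)-(1-a^2)\delta.\tag{5}$$

This is nonnegative if $\delta\le a/(1+a)$. Otherwise $\varepsilon<a^2/(1+a)$, so that

$$\frac{(1-\varepsilon)^2}{4}\ge\frac{\big((1-a^2)+a\big)^2}{4(1+a)^2}\ge\frac{a(1-a)}{1+a}.$$

Lemma 3(a) and $x<a$ now give $X\ge(1-a)\delta/(1+a)$. Hence (5) is at least $(1-a)(a-\delta)\ge0$. ■

*Lemma 5:* Let $0<a\le12/13$ and $b=1-\sqrt{1-a^2}$. Put $w_a(z)=1$ for $z\le a$ and $w_a(z)=b/z^2$ for $z>a$. Then

$$\varepsilon+a\lambda+\sum_o\int_{1-d_o}^1w_a(z)\,dz\ \ge\ a.\tag{6}$$

*Proof:* Let $\theta=b/a$. Then $a=2\theta/(1+\theta^2)$, $b=2\theta^2/(1+\theta^2)$, and $\theta\le\min\{a,2/3\}$.

Suppose $x\ge\theta$. For $\theta\le z\le a$ we have $a-z\ge b(1/z-1/a)$. Each integral is therefore at least $bd_o/(1-d_o)$, and Lemma 3(c) applies.

Suppose $x<\theta$. The integral for $o^*$ equals $a-x+\theta(1-a)$, and every other integral is at least $bd_o$. By (3) and $\lambda\ge X$, the left side of (6) minus $a$ is at least

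$$(a+b)X+\theta(1-a)-(1-b)\delta.$$

This is nonnegative if $\delta\le0$. Otherwise $0<\delta<\theta$, and Lemma 3(a) gives $X\ge(1-\theta+\delta)^2\delta/(4\theta)$. After multiplying by $1+\theta^2$, it remains to show that

$$\tfrac12(1+\theta)(1-\theta+\delta)^2\delta+\theta(1-\theta)^2-(1-\theta^2)\delta\ge0.\tag{7}$$

*Case 1: $\theta\le1/5$.* Use $1-\theta+\delta\ge1-\theta$ in the first term and $\theta\ge\delta$ in the second. The left side of (7) is at least $\frac12\delta(1-\theta)(1-4\theta-\theta^2)\ge0$.

*Case 2: $1/5\le\theta\le2/3$.* Since $(1-\theta+\delta)^2\ge4(1-\theta)\delta$, the left side of (7) is at least

$$(1-\theta)\big[2(1+\theta)\delta^2-(1+\theta)\delta+\theta(1-\theta)\big].$$

The quadratic in $\delta$ has discriminant $(1+\theta)(8\theta^2-7\theta+1)$, which is negative on this interval. ■

### C. Summation over iterations

We now attach the index $j$ to the quantities of iteration $j$. The following lemma refines the summation in [3] by tracking each node of $O$ separately.

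*Lemma 6:* Let $2\le t\le n$. Let $W:[0,\infty)\to[0,1]$ be nonincreasing and integrable, with $W=1$ on $[0,g_t]$. Then

$$\sum_{j=2}^tg_j\Big(\varepsilon_j+\sum_o\int_{1-d_{j,o}}^1W(g_jz)\,dz\Big)\le k\int_0^\infty W(z)\,dz+R_k^*-R(S_t).\tag{8}$$

*Proof:* The terms $g_j\varepsilon_j$ sum to

$$R(S_1\cup O)-R(S_t\cup O)\le R_k^*-R(S_t\cup O).$$

Since $\Delta_{S_{j-1}}(o)\le g_j$ and $W$ is nonincreasing,

$$g_j\int_{1-d_{j,o}}^1W(g_jz)\,dz\le\int_{\Delta_{S_j}(o)}^{\Delta_{S_{j-1}}(o)}W(z)\,dz.$$

As $\Delta_{S_t}(o)\le g_t$, the sum of these integrals over $j$ is at most $\int_0^\infty W-\Delta_{S_t}(o)$. Finally, supermodularity gives $\sum_o\Delta_{S_t}(o)\ge R(S_t)-R(S_t\cup O)$. Adding these bounds proves (8). ■

## IV. Performance Bounds – Static Network

In this section, Lemma 6 is applied with one choice of $W$ for each leader selection problem.

### A. Case I – A fixed number of leaders

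The first problem is

$$\text{minimize } R(S)\quad\text{s.t. } |S|\le k.\tag{9}$$

For $0<\gamma<1$, define

$$T(\gamma)=\frac{\gamma}{1+\gamma}+\frac{2\gamma^2}{(1+\gamma)^2}\ln\frac{2}{1-\gamma}.$$

This function increases continuously from $0$ to $\infty$. For $k\ge2$, let $\gamma_k$ be the solution of $T(\gamma_k)=1-1/k$.

*Theorem 1:* For every network of Section II-A and every $1\le k\le n$, if $t-1\ge kT(\gamma)$, then

$$R(S_t)\le\gamma R_k^*+(1-\gamma)R_1^*.\tag{10}$$

In particular, for $k\ge2$, (10) holds with $t=k$ and $\gamma=\gamma_k$. Moreover, $\gamma_k>1-1/e$ for $k\ge10$, and $\gamma_k\to0.6778\ldots$ as $k\to\infty$.

*Proof:* We may assume $t\le n$. Let $c=1/\gamma$ and $\tau=g_t$. Define

$$w(z)=\frac{c-(c-1)z}{(c+1)z-c}\qquad\text{for }1\le z\le\frac c{c-1},$$

with $w=1$ to the left of this interval and $w=0$ to the right. On the interval, both $w(z)$ and $zw(z)$ are decreasing, and

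$$\frac{2w(z)}{1+w(z)}=1-c\Big(1-\frac1z\Big).\tag{11}$$

Set $W(z)=w(z/\tau)$. We claim that each iteration $2\le j\le t$ satisfies

$$g\Big(\varepsilon+\sum_o\int_{1-d_o}^1W(gz)\,dz\Big)\ge g-c(g-\tau).\tag{12}$$

If $g\ge c\tau/(c-1)$, the right side is nonpositive. Otherwise, let $a=W(g)\in(0,1]$. Substituting $X\le\sum_od_o-1+\varepsilon$ in (4) and dividing by $1+a$ gives

$$\varepsilon+\sum_o\int_{1-d_o}^1\frac{a+\min\{1,a^2/z^2\}}{1+a}\,dz\ge\frac{2a}{1+a}.$$

By (11), it suffices to show that the integrand is at most $v=W(gz)$. If $gz\le\tau$, then $v=1$ and this is clear. If $gz>\tau$, the monotonicity of $zw(z)$ gives $a\le a/z\le v\le1$. The integrand is then at most $(a+v^2)/(1+a)$, which is at most $v$ because $(v-a)(1-v)\ge0$. This proves (12).

Integrating the inverse function of $w$ yields

$$\int_0^\infty W=\tau\int_0^1\frac{c(1+v)}{(c-1)+(c+1)v}\,dv=c\tau T(\gamma).$$

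The gains $g_2,\dots,g_t$ sum to $R_1^*-R(S_t)$. Hence (8) and (12) give

$$(1-c)\big(R_1^*-R(S_t)\big)+c\tau(t-1)\le c\tau kT(\gamma)+R_k^*-R(S_t).$$

Since $t-1\ge kT(\gamma)$, it follows that $R_1^*-R_k^*\le c\,(R_1^*-R(S_t))$, which is (10).

The last assertions follow from $T(1-1/e)=0.895\ldots<0.9$ and $T(0.6778)<1<T(0.6779)$. ■

Theorem 3(b) of [1] is stated with $R_{max}=\max_vR(\{v\})\ge R_1^*$, so Theorem 1 strengthens it for every $k\ge10$. For small $k$, the better of (1) and (10) can be used.

### B. Case II – A prescribed error bound

The second problem is

$$\text{minimize } |S|\quad\text{s.t. } R(S)\le\alpha.\tag{13}$$

Here the greedy algorithm stops at the first $t$ with $R(S_t)\le\alpha$. Define

$$C=\frac{17}{12}+\arctan\frac{12}{5}=2.5926\ldots$$

*Theorem 2:* For every network of Section II-A and every $1\le k\le n$, we have $R(S_t)\le R_k^*$ whenever $t\ge Ck$. Consequently, for every $\alpha\ge0$, the greedy algorithm satisfies the constraint in (13) with at most $\lceil Ck^*\rceil$ leaders, where $k^*$ is the optimal value.

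*Proof:* We may assume $t\le n$. Let $\tau=\frac{12}{13}g_t$. Set $W(z)=1$ for $z\le g_t$, and $W(z)=1-\sqrt{1-\tau^2/z^2}$ for $z>g_t$. An antiderivative of $1-\sqrt{1-z^{-2}}$ is $z-\sqrt{z^2-1}+\operatorname{arcsec}z$, so

$$\int_0^\infty W=\tau\Big(\frac5{12}+\arctan\frac{12}5\Big)=(C-1)\tau.$$

For $2\le j\le t$, apply Lemma 5 with $a=\tau/g_j\le12/13$. For $z\le a$ we have $W(g_jz)=1=w_a(z)$. For $a<z\le1$ we have

$$W(g_jz)\ge\frac{a^2/z^2}{1+\sqrt{1-a^2/z^2}}\ge\frac{a^2/z^2}{1+\sqrt{1-a^2}}=w_a(z).$$

The $j$-th term on the left of (8) is therefore at least $\tau(1-\lambda_j)$. By Lemma 2, $\sum_j\lambda_j=\Psi(S_1)-\Psi(S_t)\le k-1$. Hence

$$\tau(t-k)\le k(C-1)\tau+R_k^*-R(S_t),$$

that is, $R(S_t)\le R_k^*+\tau(Ck-t)$. This proves the first assertion. The second follows from $R_{k^*}^*\le\alpha$. ■

## V. Worst-Case Evaluation

This section constructs networks that limit any further improvement of Theorems 1 and 2.

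### A. Realizing a quadratic objective

Let $\Lambda$ be a symmetric positive definite matrix with nonpositive off-diagonal entries, indexed by a set $I$. Let $h\ge0$ be a nonzero vector on $I$. For $Z\subseteq I$ and $H=I\setminus Z$, define $f(Z)=h_H^T\Lambda_{HH}^{-1}h_H$. By block inversion,

$$f(Z)-f(Z\cup\{v\})=\frac{(\Lambda_{HH}^{-1}h_H)_v^2}{(\Lambda_{HH}^{-1})_{vv}}\qquad(v\in H).\tag{14}$$

*Lemma 7:* There are connected networks $G_M$, whose node sets contain $I$ and a further node $0$, with the following properties. Node $0$ is the unique best single leader. For each $Z\subseteq I$, as $M\to\infty$,

$$\frac{\Delta_{Z\cup\{0\}}(v)}M\to f(Z)-f(Z\cup\{v\})\quad(v\in I),\qquad\max_{v\notin I}\frac{\Delta_{Z\cup\{0\}}(v)}{M}\to0.$$

The proof is in the appendix.

### B. Limits of the greedy algorithm

*Theorem 3:* Let $0<\beta<\pi^2/4$ and $\eta>0$. For every sufficiently large $k$, there is a connected network on which, however ties are broken,

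$$R_1^*-R(S_{\lfloor\beta k\rfloor})\le\big(\sin^2\sqrt\beta+\eta\big)(R_1^*-R_k^*).\tag{15}$$

*Proof:* We construct $(\Lambda,h)$ on a set of *targets* and *decoys*, so that the greedy algorithm takes the decoys in order.

*Step 1: A continuous profile.* Choose $\omega,\vartheta_0>0$ with $\omega\tan\vartheta_0+\omega^2\beta<1$ and $\omega\beta+\vartheta_0<\pi/2$. For $z\in[0,\beta]$, let $\vartheta(z)=\omega(\beta-z)+\vartheta_0$, and define

$$\sigma=\sec\vartheta,\qquad\frac1{q(z)}=1+\int_z^\beta\omega^2\tan^2\vartheta(z')\,dz',\qquad l=q\,\omega\tan\vartheta.$$

Then

$$1/q=1+\omega\tan\vartheta-\omega\tan\vartheta_0-\omega^2(\beta-z)>\omega\tan\vartheta.$$

Thus these functions are smooth, with $0<l<1$ and $\sigma'<0$ on $[0,\beta]$. Differentiation gives

$$q'=l^2,\qquad(q\sigma)'=-l(1-l)\sigma,\qquad q(\beta)=1.\tag{16}$$

*Step 2: The instance.* Take $\bar k=k-1$ targets and $\lfloor\beta\bar k\rfloor$ decoys. Write $l_i=l(i/\bar k)$ and $\sigma_i=\sigma(i/\bar k)$. Let $\Lambda$ have unit diagonal, entry $-l_i/\bar k$ between decoy $i$ and each target, and zeros elsewhere. Let $h_i=(1-l_i)\sigma_i$ on decoy $i$, and let $h=\sigma(\beta)-D/\bar k$ on each target. The constant $D$ is chosen below.

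Suppose that $Z$ consists of decoys $1,\dots,j-1$. By (16),

$$q_j:=1-\frac1{\bar k}\sum_{i\ge j}l_i^2=q(j/\bar k)+O(1/k).$$

The Schur complement of $\Lambda_{HH}$ on the targets is the identity minus $\frac{1-q_j}{\bar k}\mathbf 1\mathbf 1^T$. Taking $j=1$ shows that $\Lambda$ is positive definite for large $k$. The diagonal of $\Lambda_{HH}^{-1}$ is at least $1$ on the targets, and equals $1+l_i^2/(\bar kq_j)$ on decoy $i$.

The vector $\phi=\Lambda_{HH}^{-1}h_H$ has a common value $\hat\sigma_j$ on the targets, given by

$$q_j\hat\sigma_j=\sigma(\beta)-\frac D{\bar k}+\frac1{\bar k}\sum_{i\ge j}l_i(1-l_i)\sigma_i.$$

Comparing this Riemann sum with (16) gives

$$\mu_j:=\sigma_j-\hat\sigma_j=\frac{D+O(1)}{\bar kq_j},$$

where the $O(1)$ term is bounded independently of $j$ and $D$. On decoy $i\ge j$,

$$\phi_i=h_i+l_i\hat\sigma_j=\sigma_j-(1-l_i)(\sigma_j-\sigma_i)-l_i\mu_j.$$

*Step 3: The greedy order.* We compare square roots of the gains (14). The value for a target is at most $\sigma_j-\mu_j$. The value for decoy $j$ is at least $\sigma_j-l_j\mu_j-O(1/k)$, with a constant independent of $D$. Since $1-l$ is bounded away from zero, a large fixed $D$ makes decoy $j$ strictly better than every target.

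For $i>j$, the term $(1-l_i)(\sigma_j-\sigma_i)$ is at least a positive constant times $(i-j)/k$. On the other hand, $(l_i-l_j)\mu_j$ and the difference between the two diagonal entries are both $O((i-j)/k^2)$. For large $k$, decoy $j$ is therefore strictly better than every later decoy as well. Its gain is $\sigma_j^2+O(1/k)$.

*Step 4: The ratio.* Selecting all decoys reduces $f$ by $\bar k\int_0^\beta\sigma^2+O(1)$. By block inversion, selecting all targets instead reduces $f$ by

$$\bar kq_1\hat\sigma_1^2=\bar kq(0)\sigma(0)^2+O(1).$$

For each $k$, apply Lemma 7 with $M$ sufficiently large. The greedy algorithm then selects node $0$, followed by the decoys in order. The set $S_{\lfloor\beta k\rfloor}$ contains at most two further nodes, each with gain at most $g_2=O(M)$. Node $0$ and the targets form a set of $k$ leaders. Hence

$$\frac{R_1^*-R(S_{\lfloor\beta k\rfloor})}{R_1^*-R_k^*}\le\frac{\int_0^\beta\sigma^2}{q(0)\sigma(0)^2}+O(1/k).$$

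Let $\omega\uparrow\beta^{-1/2}$ and $\vartheta_0\downarrow0$ within the constraints of Step 1. Then

$$\int_0^\beta\sigma^2\to\sqrt\beta\tan\sqrt\beta,\qquad\frac1{q(0)}\to\frac{\tan\sqrt\beta}{\sqrt\beta},\qquad\sigma(0)\to\sec\sqrt\beta.$$

The leading term thus tends to $\sin^2\sqrt\beta$. Fixing $\omega$ and $\vartheta_0$ close enough to their limits, and then taking $k$ large, proves (15). ■

Taking $\beta=1$ shows that the limit $0.6778\ldots$ in Theorem 1 cannot be replaced by a number above $\sin^21$. Letting $\beta\uparrow\pi^2/4$ shows that $C$ in Theorem 2 cannot be replaced by a number below $\pi^2/4$.

## VI. Conclusion

The guarantees that supermodularity provides for greedy leader selection are not tight on static undirected networks. For large $k$, the worst-case fraction of the optimal error reduction achieved by $k$ greedy leaders lies between $0.6778\ldots$ and $\sin^21=0.7080\ldots$. The worst-case factor by which the greedy algorithm exceeds the optimal number of leaders for an error bound lies asymptotically between $\pi^2/4=2.467\ldots$ and $2.593$.

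The exact constants remain open. Our proofs require each selected node to have the largest gain in one fixed topology, so they do not cover the link failure and switching models of [1].

## References

[1] A. Clark and R. Poovendran, "A submodular optimization framework for leader selection in linear multi-agent systems," in *Proc. IEEE CDC*, 2011.

[2] P. Barooah and J. Hespanha, "Graph effective resistance and distributed control: Spectral properties and applications," in *Proc. IEEE CDC*, 2006.

[3] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, 1978.

[4] L. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[5] A. Clark, L. Bushnell, and R. Poovendran, "A supermodular optimization framework for leader selection under link noise in linear multi-agent systems," arXiv:1208.0946.

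[6] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991.

[7] S. Friedland and S. Gaubert, "Submodular spectral functions of principal submatrices of a Hermitian matrix, with an application," *Linear Algebra and its Applications*, vol. 438, 2013.

[8] H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, "Current flow group closeness centrality for complex networks," arXiv:1802.02556.

[9] M. Fornace and M. Lindsey, "Column and row subset selection using nuclear scores: algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction," arXiv:2407.01698.

[10] F. Lin, M. Fardad, and M. Jovanović, "Algorithms for leader selection in stochastically forced consensus networks," arXiv:1302.0450.

[11] S. Patterson, N. McGlohon, and K. Dyagilev, "Optimal k-leader selection for coherence and convergence rate in one-dimensional networks," arXiv:1604.07094.

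[12] V. Guruswami and A. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. SODA*, 2012.

[13] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105.

[14] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[15] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

[16] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

## Appendix

This appendix contains the proofs of Lemmas 1, 3 and 7.

*Proof of Lemma 1:* The matrix $L_f$ is positive definite, with nonpositive off-diagonal entries and nonnegative row sums. These properties pass to principal submatrices and Schur complements, and they imply that the inverse is entrywise nonnegative.

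For $v\notin S$, the column $K_{\cdot v}$ vanishes on $S$ and is harmonic outside $S\cup\{v\}$, so its maximum is at $v$. This gives (a). Part (b) is block inversion. For (c), $K_{PP}^{-1}$ is the Schur complement of $L_f$ on $P$. With $H=V\setminus(S\cup P)$, we also have $K_{HP}K_{PP}^{-1}=-L_{HH}^{-1}L_{HP}\ge0$, and the case $v\in S\cup P$ is immediate. ■

*Proof of Lemma 3:* Let $K=K_S$, $K'=K_{S'}$ and $P=O\setminus S$. Since $K-K'$ is positive semidefinite, no resistance $\rho_{oo'}$ increases when $s$ is added.

If $P=\emptyset$, then $\varepsilon=1$ and $X=\lambda=0$, and all three claims hold.

If $s\in P$, then $\varepsilon=0$, $d_s=1$ and $x=0$. The inverse of the block of $K'$ on $P\setminus\{s\}$ is a principal submatrix of $K_{PP}^{-1}$, so $\lambda\ge0$. Thus (a) holds, and (b) and (c) are vacuous.

Assume from now on that $P\ne\emptyset$ and $s\notin P$. Sums run over $P$, since $d_o=0$ for $o\in O\cap S$. We use the inner product $\langle\phi,\psi\rangle=g^{-1}\sum_{v\in V}\phi_v\psi_v$ and its norm.

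*Step 1: Decomposition of the greedy column.* Define

$$A=K_{ss},\quad y=\frac{K_{\cdot s}}{\sqrt A},\quad p=K_{PP}^{-1}K_{Ps}\ge0,\quad r=A-K_{sP}\,p,\quad N=\frac Ar.$$

Here $r=(K_{S\cup O})_{ss}>0$, and $\|y\|=1$ by (2). Extend $p$ by zeros to $V$. Lemma 1(b) gives $K'=K-yy^T$, and hence $(K'p)_o=K_{os}/N$ for $o\in P$.

For $o\in P$, define

$$B_o=\frac{y_o^2}{K'_{oo}},\quad\xi_o=\frac{y_o}{K'_{oo}}K'_{\cdot o},\quad m_o=\langle\xi_o,y\rangle,\quad u_o=1-\frac{\Delta_S(o)}g,\quad\nu_o=\frac{p_oK'_{oo}}{(K'p)_o},$$

with $\nu_o=0$ when $p_o=0$. The greedy rule gives $u_o\ge0$, and nonnegativity of $K'$ gives $0\le\nu_o\le1$. Put

$$\xi=\sum\nu_o\xi_o,\qquad m=\sum\nu_om_o,\qquad B=\sum\nu_oB_o,\qquad U=\sum\nu_oB_ou_o.$$

Substitution gives

$$\nu_o\xi_o=\frac N{\sqrt A}p_oK'_{\cdot o},\qquad\nu_oB_o=\frac{p_oK_{os}}r,\qquad N=1+B.\tag{17}$$

Column $s$ of $K_{S\cup O}$ is

$$K_{\cdot s}-Kp=\frac{\sqrt A}{N}(y-\xi).\tag{18}$$

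Let $\Pi$ be the orthogonal projection onto $y^\perp$. By (2) and (18),

$$N\varepsilon=\|y-\xi\|^2=(1-m)^2+\|\Pi\xi\|^2.\tag{19}$$

By (2), $\|K_{\cdot o}\|^2=K_{oo}(1-u_o)$ and $\|K'_{\cdot o}\|^2=K'_{oo}(1-u_o-d_o)$. Expanding $K_{\cdot o}=K'_{\cdot o}+y_oy$, with $K_{oo}=K'_{oo}(1+B_o)$, yields

$$d_o=2m_o+B_ou_o,\qquad B_o(1-d_o)=\|\xi_o\|^2+B_ou_o.\tag{20}$$

*Step 2: Consequences of positivity.* The column (18) is nonnegative, so $\xi\le y$. The first inequality of (2), applied to $K'$, gives $K'p\ge K'_{\cdot o}(K'p)_o/K'_{oo}$, which says that $\xi\ge\xi_o$. Thus $0\le\xi_o\le\xi\le y$, and therefore

$$m_o^2\le\|\xi_o\|^2\le m_o,\qquad\sum\nu_o\|\xi_o\|^2\le\|\xi\|^2,\qquad m\le1.\tag{21}$$

In particular, (20) gives $B_o(1-d_o)\le d_o$.

Define

$$X_0=\sum\nu_od_o-1+\varepsilon=2m+U-1+\varepsilon.$$

By (19)–(21),

$$X_0+\varepsilon B=\|\xi\|^2+U\ge\sum\nu_oB_o(1-d_o).\tag{22}$$

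Rearranging gives $N(1-\varepsilon)\le\sum\nu_o(1+B_o)d_o$. Since $\nu_o(1+B_o)\le N$, it follows that

$$\sum d_o\ge1-\varepsilon.\tag{23}$$

*Step 3: The decrease in coupling.* The Sherman–Morrison formula gives $(K'_{PP})^{-1}=K_{PP}^{-1}+pp^T/r$. Each conductance $c_{oo'}$ therefore falls by $p_op_{o'}/r$, and it remains nonnegative by Lemma 1(c). Hence

$$\lambda\ge\lambda_0:=\frac1r\sum_{\{o,o'\}}p_op_{o'}\rho_{oo'}\ge0.$$

Let

$$\Omega=\frac1r\sum_{\{o,o'\}}p_op_{o'}\|K_{\cdot o}-K_{\cdot o'}\|^2,\qquad\bar p=\sum p_o.$$

Expanding both sums gives

$$r\lambda_0=\bar p\sum p_oK_{oo}-p^TKp,\qquad r\Omega=\bar p\sum p_oK_{oo}(1-u_o)-\|Kp\|^2.$$

We have $p^TKp/r=N-1$, and (18) gives $\|Kp\|^2/r=N-2(1-m)+\varepsilon$. By Lemma 1(a), $\bar pK_{oo}\ge(Kp)_o=K_{os}$. Subtracting and using (17), we obtain

$$\lambda\ge X_0+\Omega.\tag{24}$$

Next, apply the inequality $\|\phi-\psi\|^2\ge-4\langle\Pi\phi,\Pi\psi\rangle$ to each term of $\Omega$. Since $\Pi K_{\cdot o}=\Pi K'_{\cdot o}$, (17) gives

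$$N\Omega\ge2Q-2\|\Pi\xi\|^2,\qquad\text{where }Q=\sum\nu_o^2\big(\|\xi_o\|^2-m_o^2\big)\ge0.\tag{25}$$

*Step 4: Parts (a) and (b).* Let $X_1=\max\{X_0,0\}$. By (23), (24), $\lambda\ge0$ and $\nu_o\le1$, we have $X\ge X_1\ge0$.

Put $\ell=(1-\varepsilon+X_1)/2$, so that $2m\le2\ell\le\sum d_o$. If $\ell>1$, then $X_1>1$, and (a) and (b) are immediate. Assume $\ell\le1$, and let

$$q=X_1+\varepsilon B=N\varepsilon+2\ell-1.$$

By (19), $N\varepsilon\ge(1-\ell)^2$. Together with (22), this gives

$$q\ge\ell^2,\qquad q\ge\sum\nu_oB_o(1-d_o)\ge xB.\tag{26}$$

If $\varepsilon<x$, then $X_1=q-\varepsilon B\ge\ell^2(1-\varepsilon/x)$. As $\ell\ge(1-\varepsilon)/2$, part (a) follows.

For (b), suppose first that $\varepsilon\ge a/(1+a)$. By (23), the left side of (b) is at least $\varepsilon+a^2(1-\varepsilon)\ge a$.

Now suppose that $\varepsilon<a/(1+a)$, so that $(1+a)(1-\varepsilon)>1$. Let

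$$Y=\sum\nu_oB_od_o\le\sum\frac{d_o^2}{1-d_o}.$$

By (26), $B\le q+Y$, and so $X_1+\varepsilon Y\ge(1-\varepsilon)q\ge(1-\varepsilon)\ell^2$. Since $X_1=2\ell-1+\varepsilon$, this is equivalent to

$$\varepsilon(2\ell+Y)\ge(1-\varepsilon)(1-\ell)^2.$$

The arithmetic-geometric mean inequality now gives

$$(1+a)\varepsilon+a^2(2\ell+Y)\ge2a(1-\ell).$$

Since $2(1-\ell)=1+\varepsilon-X_1$ and $2\ell+Y\le\sum d_o/(1-d_o)$, part (b) follows.

*Step 5: Part (c).* Let $\zeta=1-m$ and $J=(1+a)\varepsilon+a\Omega\ge0$. By (24),

$$\varepsilon+a\lambda-a\ge J-2a\zeta+aU.\tag{27}$$

We may therefore assume that $J<2a\zeta$, and in particular that $\zeta>0$. By (19), (25) and $1+a\ge2a$,

$$NJ\ge(1+a)\zeta^2+2aQ\ge(1+a)\zeta^2+JQ/\zeta.$$

Thus $N_1=N-Q/\zeta$ satisfies $JN_1\ge(1+a)\zeta^2>0$. Since $2b(1+a)=(a+b)^2$, the arithmetic-geometric mean inequality gives $J+2bN_1\ge2(a+b)\zeta$. Equivalently,

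$$J-2a\zeta\ge-2b(N_1-\zeta).\tag{28}$$

It remains to bound $N_1-\zeta=B+m-Q/\zeta$. Using $0<\zeta\le1-\nu_om_o$ in each term of $Q/\zeta$ gives

$$N_1-\zeta\le\sum\Big(\nu_oB_o+\frac{\nu_om_o-\nu_o^2\|\xi_o\|^2}{1-\nu_om_o}\Big).$$

The numerators are nonnegative by (21), and $1-\nu_om_o\ge1-d_o>0$. By (20) and (21), the term for $o$ is at most

$$\frac{\nu_o(1-\nu_o)\|\xi_o\|^2+\nu_om_o+\nu_oB_ou_o}{1-d_o}\le\frac{m_o+\nu_oB_ou_o}{1-d_o}\le\frac{d_o+\nu_oB_ou_o}{2(1-d_o)}.$$

Since $1-d_o\ge x\ge b/a$, we conclude that

$$2b(N_1-\zeta)\le b\sum\frac{d_o}{1-d_o}+aU.$$

Combining this with (27) and (28) proves (c). ■

*Proof of Lemma 7:* For a positive diagonal matrix $\Gamma$, replacing $(\Lambda,h)$ by $(\Gamma\Lambda\Gamma,\Gamma h)$ leaves $f$ unchanged. Take the diagonal of $\Gamma$ to be a suitable multiple of the positive vector $\Lambda^{-1}\mathbf 1$. We may then assume that $\Lambda$ has positive row sums and that $\sum_vh_v=1$. Thus $\Lambda$ is the matrix $L_f$ of a connected network on $I\cup\{0\}$ with leader $0$.

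Let $\kappa=M^{-1/4}$ and $\mu=M^{-3/4}$. Add a *cloud* of $M$ nodes. Join each cloud node to each $v\in I$ with conductance $\kappa h_v/M$, and to every other cloud node with conductance $\mu/M$. Finally, attach pendant nodes to $0$ by unit conductances, so that they outnumber all other nodes.

The error of a single leader is the sum of its effective resistances to all nodes. Moving the leader from $0$ to a pendant node raises this sum by $n-2$. Moving it to any other node, at resistance $\rho$ from $0$, raises the term of each pendant node by $\rho$. By the triangle inequality, it lowers each remaining term by at most $\rho$. Hence $0$ is the unique best single leader. Once $0$ is a leader, the pendant nodes decouple from the rest, and each has gain $1$.

Now fix $Z\subseteq I$, and let $H=I\setminus Z$ and $K=K_{Z\cup\{0\}}$. Zero-sum vectors on the cloud are eigenvectors of $L_f$ with eigenvalue $\mu+\kappa/M$. On vectors that are constant on the cloud, the cloud acts as one node joined to each $v$ with conductance $\kappa h_v$. Consequently, for cloud nodes $u,u'$,

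$$K_{HH}=\big(\Lambda_{HH}+\kappa(\operatorname{diag}h_H-h_Hh_H^T)\big)^{-1}\to\Lambda_{HH}^{-1},\qquad K_{Hu}=K_{HH}h_H,$$

$$K_{uu'}=\frac1\kappa+h_H^TK_{HH}h_H+\frac{\mathbf 1[u=u']-1/M}{\mu+\kappa/M}.$$

By (2), a node $v\in H$ has gain $\big(M(K_{HH}h_H)_v^2+O(1)\big)/K_{vv}$. After division by $M$, this converges to (14). A cloud node has gain $O(M\mu/\kappa^2+1/\mu)=O(M^{3/4})$, which is $o(M)$. ■
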